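\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,hyperref}
\hypersetup{colorlinks=true,citecolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{informal}{Theorem (Informal)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption (A1)}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RIP}{\mathrm{RIP}}
\newcommand{\var}{\mathrm{var}}

\title{A short proof of the average-case hardness\\ of RIP certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Berthet and Plan showed that the restricted isometry property (RIP) of a sub-Gaussian random matrix is hard to certify, provided that planted dense subgraphs are hard to detect. We give a one-page proof of their theorem under the same assumption. The graph is written above the diagonal of a random matrix, an edge as the larger of two independent samples and a non-edge as the smaller. The analysis consists of two applications of Chebyshev's inequality, and requires only a finite fourth moment of the entries.
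\end{abstract}

\section*{Introduction}

An $n\times p$ matrix has the restricted isometry property if it preserves the squared norm of every $k$-sparse vector up to a factor $1\pm\theta$. For small $\theta$, such matrices allow efficient recovery of sparse signals \citep{CanTao05}. A sub-Gaussian random matrix is likely to have the property once $n\gg k\log(p)/\theta^2$ \citep{Bar08}. The usual way to verify it for a given draw is to bound the inner products between columns, and this requires $n$ of order $k^2\log(p)/\theta^2$. \citet{WBP16} gave the following explanation for the gap.

\begin{informal}
If planted dense subgraphs are hard to detect, then for every $\alpha<1$, no efficient algorithm certifies RIP for most random matrices throughout the regime $n\gg k^{1+\alpha}\log(p)/\theta^2$.
\end{informal}

The result holds for every sub-Gaussian entry distribution, and the planted graph may be any graph with enough edges. This generality accounts for much of the original proof, which rests on six lemmas. Following \citet{BerRig13}, it first extracts a random bipartite subgraph, and must show that enough planted vertices and edges survive. It then converts edges into entries by splitting the entry distribution at its median, and develops exponential tail bounds for the two halves and for sums of squares. Finally, it reaches sparsity levels above $\sqrt n$ by averaging blocks of the matrix, as in \citet{MaWu15}, which calls for an occupancy estimate.

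In this article we prove the same theorem without any of these lemmas. The main point is that the bipartite subgraph is unnecessary. It serves to remove the symmetry of the adjacency matrix while keeping a full planted rectangle. But a certifier must reject \emph{every} matrix that is not RIP, and a planted triangle of entries violates RIP just as well. We therefore keep the upper triangle of the adjacency matrix and put fresh noise everywhere else. Each planted edge is used exactly once, so the size of the signal can be read off from the definition of a dense graph. Next, we encode edges by the maximum and minimum of two samples, whose first two moments are immediate. No tail bounds are needed, as only one vector is tested. Large sparsity levels need no further work, since a vector that violates RIP at one level does so at all higher levels.

The overall plan remains that of \citet{WBP16}: an edge chooses between two distributions whose average is the entry distribution, and the planted rows are treated separately from the others. The flat test vector and the monotonicity in $k$ were used by \citet{KoiZou14}, whose reduction from planted clique produces Cholesky factors rather than matrices with independent entries. The upper triangle of an adjacency matrix is viewed as an instance of sparse PCA by \citet{dOr23}. When a full planted square is required, it can be restored by cloning the graph and planting a diagonal \citep{BBH19}. The fact that a randomly chosen order statistic has the distribution of the sample is classical. For Gaussian entries, related results include the tight reductions to sparse PCA of \citet{BreBre19}, and the lower bound of \citet{Din21}, which covers constant $\theta$ but relies on a conjecture about low-degree polynomials.

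Section~\ref{SEC:certif} recalls restricted isometries and their certifiers. Section~\ref{SEC:hard} states the assumption and the theorem, and describes the reduction. The proofs, which use none of the results cited above, are in Appendix~\ref{SEC:proofs}.

\section{Restricted Isometry and its Certification}
\label{SEC:certif}

\subsection{Formulation}

We work in the setting of \citet{WBP16}. The parameters $(p,k,\theta)=(p_n,k_n,\theta_n)$ depend on $n$, limits are taken as $n\to\infty$, and $a\ll b$ means $a/b\to0$.

\begin{definition}[RIP]
For $1\le k\le p$ and $\theta\in(0,1)$, the set $\RIP_{n,p}(k,\theta)$ consists of the matrices $X\in\R^{n\times p}$ such that $\bigl|\|Xv\|_2^2-1\bigr|\le\theta$ for all unit vectors $v$ with at most $k$ non-zero entries.
\end{definition}

Fix $\sigma\ge1$. Let $\cQ$ be the class of distributions $Q$ on $\R$ with mean $0$ and variance $1$ that satisfy $\int e^{\lambda x}\,dQ(x)\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. All of them have a finite fourth moment. A \emph{$Q$-random matrix} is an $n\times p$ matrix $Z/\sqrt n$, where the entries of $Z$ are independent with distribution $Q$. For $\alpha\in[0,1]$, the regime $\cR_\alpha$ is the set of parameter sequences with
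\[
p,k\to\infty\qquad\text{and}\qquad n\gg k^{1+\alpha}\log(p)/\theta^2 .
\]

\subsection{Certifiers}

\begin{definition}[Certifier]
A \emph{certifier for $Q$} along $(p,k,\theta)$ is a sequence of possibly randomized tests $\psi_n:\R^{n\times p}\to\{0,1\}$ such that $\psi_n(X)=1$ only if $X\in\RIP_{n,p}(k,\theta)$, and such that
\[
\limsup_{n\to\infty}\mathbb{P}\bigl(\psi_n(X)=0\bigr)\le1/3
\]
when $X$ is a $Q$-random matrix.
\end{definition}

As in the original reduction, randomized algorithms may operate on real numbers and draw samples from $Q$, and the dimension $p_n$ is known to them.

\section{Hardness of Certification}
\label{SEC:hard}

\subsection{The dense subgraph assumption}

Let $\mathbf{P}_0$ be the distribution of the graph on $\{1,\dots,n\}$ in which each pair is an edge independently with probability $1/2$. Given a graph $H$ on $\kappa$ vertices, $\mathbf{P}_H$ is obtained by choosing a random set $K$ of $\kappa$ vertices and replacing the subgraph induced on $K$ by a copy of $H$. For $\epsilon\in(0,1/2]$, let $\cH_{\kappa,\epsilon}$ be the set of graphs on $\kappa$ vertices with at least $(1/2+\epsilon)\binom{\kappa}{2}$ edges.

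\begin{assumption}
For all integers $\kappa=\kappa_n\to\infty$ with $\kappa=O(n^{1/2-\delta})$, every sequence of randomized polynomial time tests $\phi_n$ satisfies
\[
\liminf_{n\to\infty}\Bigl\{\mathbf{P}_0\bigl(\phi_n(G)=1\bigr)+\max_{H\in\cH_{\kappa,\epsilon}}\mathbf{P}_H\bigl(\phi_n(G)=0\bigr)\Bigr\}>1/3 .
\]
\end{assumption}

Unless a pair $(\epsilon,\delta)$ is specified, this is assumed for one arbitrary $\epsilon\in(0,1/2]$ and for each $\delta\in(0,1/2)$. The case $\epsilon=1/2$ is a planted clique hypothesis, and smaller values of $\epsilon$ give weaker assumptions.

\begin{theorem}[{\citealp[Theorem~4]{WBP16}}]
\label{Thm:Main}
Assume \textbf{(A1)} and let $\alpha\in[0,1)$. There is a sequence $(p,k,\theta)\in\cR_\alpha$ along which no $Q\in\cQ$ has a randomized polynomial time certifier.
\end{theorem}

\subsection{The reduction}

Let $G$ be a graph on $\{1,\dots,n\}$ and let $p\ge n$. Draw two $n\times p$ matrices $U$ and $V$, with all entries independent of each other and of $G$, and with distribution $Q$. Define $Z\in\R^{n\times p}$ by
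\begin{equation}
\label{Eq:Z}
Z_{ij}=
\begin{cases}
\max(U_{ij},V_{ij}) & \text{if $i<j\le n$ and $\{i,j\}$ is an edge of $G$,}\\
\min(U_{ij},V_{ij}) & \text{if $i<j\le n$ and $\{i,j\}$ is not an edge of $G$,}\\
U_{ij} & \text{otherwise.}
\end{cases}
\end{equation}
Under $\mathbf{P}_0$, the matrix $Z/\sqrt n$ is exactly $Q$-random. Under $\mathbf{P}_H$, let $v$ be the flat unit vector on $K$. The rows in $K$ contribute at least a constant times $\kappa^2$ to $\|Zv\|_2^2$, and the other rows contribute $n$ up to an error of order $\sqrt n$. Hence RIP fails when $\kappa^2$ dominates both $\sqrt n$ and $n\theta$. This leads to the following statement, of which Theorem~\ref{Thm:Main} is a special case.

\begin{proposition}
\label{Prop:Reduction}
Assume \textbf{(A1)} for a pair $(\epsilon,\delta)$. Let $n\le p\le n^{O(1)}$, and suppose that there are integers $\kappa=\kappa_n\le k$ with
\begin{equation}
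\label{Eq:Conditions}
n^{1/4}\ll\kappa=O(n^{1/2-\delta})\qquad\text{and}\qquad\theta\ll\kappa^2/n .
\end{equation}
Then no distribution $Q$ with mean $0$, variance $1$ and finite fourth moment has a randomized polynomial time certifier along $(p,k,\theta)$.
\end{proposition}

Nothing is lost in the assumption. Our proof of Theorem~\ref{Thm:Main} uses \textbf{(A1)} for any single $\delta<1/2-1/(3-\alpha)$. The original proof needs such a $\delta$ too, since it plants $\kappa\gg m^{1/(3-\alpha)}$ vertices in a graph of size $m$.

Nor is anything lost in the range of parameters. For $0\le\beta<(1-\alpha)/3$, \citet{WBP16} consider $n^{1/(3-\alpha-4\beta)}\ll k\ll n^{1/(2-\beta)-\delta}$ and obtain a distortion of order $k^{2-2\beta}/n$ by block averaging. The choice $\kappa=\lceil k^{1-\beta}\rceil$ satisfies $n^{1/3}\ll\kappa\ll n^{1/2-(1-\beta)\delta}$, so Proposition~\ref{Prop:Reduction} applies to these $k$ whenever $\theta\ll k^{2-2\beta}/n$. It does so for every $Q\in\cQ$, whereas averaging several blocks preserves the entry distribution only when $Q$ is Gaussian. More generally, under \textbf{(A1)} the proposition covers all $k\ge\sqrt n$ and $\theta\le n^{-c}$, for any fixed $c>0$: take $\kappa=\lceil n^{1/2-\delta}\rceil$ with $\delta<\min(c/2,1/4)$. Like the original argument, it does not reach constant $\theta$.

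\appendix

\section{Proofs of Main Results}
\label{SEC:proofs}

\begin{proof}[Proof of Proposition~\ref{Prop:Reduction}]
Let $\xi,\xi'$ be independent with distribution $Q$. Put $M=\E\xi^4$ and $\mu=\E|\xi-\xi'|/2$, which is positive because $Q$ is not a point mass. The maximum and minimum of $\xi,\xi'$ equal $(\xi+\xi'\pm|\xi-\xi'|)/2$, so their means are $\pm\mu$. Their second moments are at most $\E(\xi^2+\xi'^2)=2$. A fair choice between the maximum and the minimum is a fair choice between $\xi$ and $\xi'$, and therefore has distribution $Q$.

Suppose that $(\psi_n)$ is a randomized polynomial time certifier. With $Z$ as in~\eqref{Eq:Z}, the test $\phi_n(G)=1-\psi_n(Z/\sqrt n)$ runs in randomized polynomial time. Under $\mathbf{P}_0$ the edges are independent fair coins, so $Z/\sqrt n$ is $Q$-random and
\begin{equation}
\label{Eq:Null}
\limsup_{n\to\infty}\mathbf{P}_0\bigl(\phi_n(G)=1\bigr)\le1/3 .
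\end{equation}

Now let $G\sim\mathbf{P}_H$ with $H\in\cH_{\kappa,\epsilon}$, and condition on $K$ and on the edges inside $K$. The entries of $Z$ are still independent, and they have distribution $Q$ except when $i<j$ both lie in $K$. Let $v=\kappa^{-1/2}\mathbf{1}_K\in\R^p$, a unit vector with $\kappa\le k$ non-zero entries, and let $y=Zv$. By the Cauchy--Schwarz inequality,
\[
\|y\|_2^2\ge S^2+R,\qquad\text{where}\quad
S=\frac{1}{\sqrt\kappa}\sum_{i\in K}y_i=\frac1\kappa\sum_{i,j\in K}Z_{ij},
\qquad R=\sum_{i\notin K}y_i^2 .
\]
Inside $K$, edges outnumber non-edges by at least $2\epsilon\binom\kappa2$. Each of the $\kappa^2$ entries in $S$ has variance at most $2$. Hence
\[
\E S\ge\mu\epsilon(\kappa-1)\qquad\text{and}\qquad\var(S)\le2 .
\]
For $i\notin K$, the $y_i$ are independent normalized sums of $\kappa$ independent samples from $Q$. Thus $\E y_i^2=1$ and $\E y_i^4=\{M+3(\kappa-1)\}/\kappa\le M+3$, which gives
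\[
\E R=n-\kappa\qquad\text{and}\qquad\var(R)\le(M+3)n .
\]
Put $t=\mu\epsilon(\kappa-1)/2$. By Chebyshev's inequality, both $S\ge t$ and $R\ge n-\kappa-t^2/2$ hold outside an event of probability at most
\[
\frac{2}{t^2}+\frac{4(M+3)n}{t^4}.
\]
This bound does not depend on $H$ or on the conditioning, and it tends to $0$ because $\kappa\gg n^{1/4}$. When both inequalities hold and $n$ is large,
\[
\|Zv\|_2^2\ge n-\kappa+t^2/2>n(1+\theta),
\]
since $t^2\gg\kappa+n\theta$ by~\eqref{Eq:Conditions}. In that case $Z/\sqrt n\notin\RIP_{n,p}(k,\theta)$, which forces $\phi_n(G)=1$. Therefore $\max_{H\in\cH_{\kappa,\epsilon}}\mathbf{P}_H(\phi_n(G)=0)\to0$. Together with~\eqref{Eq:Null}, this contradicts \textbf{(A1)}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Fix $0<\delta<1/2-1/(3-\alpha)$, and for $n\ge3$ take
\[
p=2n,\qquad k=\kappa=\lceil n^{1/2-\delta}\rceil,\qquad\theta=n^{-2\delta}/\log n .
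\]
Since $\delta<1/6$, the conditions~\eqref{Eq:Conditions} hold, and Proposition~\ref{Prop:Reduction} applies to every $Q\in\cQ$. Since $(3-\alpha)\delta<(1-\alpha)/2$, we also have
\[
k^{1+\alpha}\log(p)/\theta^2=O\bigl(n^{(1+\alpha)/2+(3-\alpha)\delta}\log^3n\bigr)\ll n ,
\]
so the sequence belongs to $\cR_\alpha$.
\end{proof}

\end{document}
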